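# Asymptotic Analysis of the Estimates Reachable by Outlier Detection Algorithms with Freely Chosen Cut-offs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterated 1-step Huber-skip M-estimator alternates between deleting observations with large residuals and refitting least squares. We ask which estimates it can be made to produce when the cut-off is chosen freely at every step, subject only to retaining at least $h$ of the $n$ observations. The data are i.i.d. and uncontaminated, the error density $f$ is smooth, symmetric and unimodal with a non-degenerate mode and finite variance, and the initial estimator is $n^{1/2}$-consistent. With two or more bounded regressors satisfying a small-ball condition, the reachable estimates become dense in the whole parameter space if $h\le n^{2/3-\delta}$, and they are uniformly consistent if $h\ge n^{2/3+\delta}$. In the location model the estimator is stopped by random barriers. For fixed $h$ the reachable estimates fill a bounded random interval. The standardized distances from the true value to its endpoints are asymptotically independent, with survival function $\{f(u)/f(0)\}^{\kappa_h}$, where $\kappa_h$ does not depend on $f$. For $h=\mathrm{o}(n^{4/5})$ the interval has length of exact order $h^{-1/4}$.

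**Keywords:** Iterated 1-step Huber-skip M-estimator, varying cut-offs, reachable set, Poisson approximation, persistence probability, percolation.

## 1 Introduction

Deleting observations by the size of their residuals looks like a rule that leaves little room for discretion. The investigator does not pick observations. She picks one number, the cut-off, and every deleted observation fits the current model worse than every retained one. When the rule is iterated, however, she picks one number at each step. This paper asks how far these choices can move the estimate when the model is correct and there are no outliers.

Robustified Least Squares and Impulse Indicator Saturation are both of this form. Hendry, Johansen and Santos (2008) studied the latter in the location model. Johansen and Nielsen (2009, 2013, 2016) obtained expansions, a fixed point result and a theory of the gauge for regressions. Jiao (2015) stated tightness uniformly over the number of iterations and over a common cut-off $c\ge c_0>0$, and closed by proposing the study of cut-offs that change between iterations. Jiao and Nielsen (2017) allow the cut-off to depend on the iteration, and Jiao (2026) treats instrumental variables. These results keep the cut-offs away from zero and work in a shrinking neighbourhood of the true parameter. They do not say how much freedom can be granted before the estimator escapes, or where it can then go.

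Two other lines of work are related. Broderick, Giordano and Meager (2020) measure the effect of deleting a small, arbitrarily chosen subset. Here the deleted set may be large, but it must consist of the largest residuals. In the location model the iteration is also the flat-kernel mean shift of Fukunaga and Hostetler (1975), whose theory describes how it climbs the density; see Arias-Castro and Qiao (2022). We ask how far it can be made to descend. We know of no earlier study of the set of reachable estimates.

Our first result concerns regressions with at least two regressors, under the i.i.d. conditions of §3.1. An investigator who must retain $n^{2/3-\delta}$ observations at each step can steer the estimator to any prescribed value, with error $\mathrm{o_p}(n^{-1/2})$. One who must retain $n^{2/3+\delta}$ obtains a consistent estimator whatever she does. We also find the exact exponent of her largest possible error.

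Our second result is a limit law for the location model. Here any $h\to\infty$ gives consistency, and the rate is $h^{-1/4}$ as long as $h=\mathrm{o}(n^{4/5})$. For fixed $h$ the estimator can be moved a random distance of order one, and its survival function is a power of the normalized error density. The power is universal.

The proofs rest on the probability that a marked empirical process keeps one sign over a long range of cut-offs. We combine three classical devices: Wald's likelihood ratio identity (see Siegmund, 1985), the double sum method of Pickands (1969), and the block argument of percolation theory (see Grimmett, 1999).

The model and algorithm are set out in §2. The regression results are in §3 and the location results in §4. The latter depend on the Poisson process results of §5, and §6 concludes. Appendix A collects inequalities, and Appendices B and C contain the proofs.

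## 2 Model and outlier detection algorithm

### 2.1 Model

The data satisfy
$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,$$
where $x_i\in\mathbb R^p$ and $\varepsilon_i/\sigma$ has density $f$. The location model is the case $p=1$, $x_i=1$. For $b\in\mathbb R^p$ and $r>0$, the *window* with centre $b$ and radius $r$ is $W(b,r)=\{i:|y_i-x_i'b|\le r\}$. Let $N(b,r)$ be its size and put
$$H(b,r)=\sum_{i\in W(b,r)}x_ix_i',\qquad S(b,r)=\sum_{i\in W(b,r)}x_i(y_i-x_i'b).$$
The usual variance correction for the cut-off $c$ is $\varsigma_c^2=\int_{-c}^cu^2f(u)du/\int_{-c}^cf(u)du$.

### 2.2 The algorithm and its reachable set

**Algorithm 2.1.** *Let $h=h_n$ be an integer with $p+1\le h\le n$.*

1. *Start from $\widehat\beta^{(0)}$ and $\widehat\sigma^{(0)}>0$, with $m=0$.*
2. *Choose any cut-off $c_m>0$, possibly depending on the data, for which $W(\widehat\beta^{(m)},c_m\widehat\sigma^{(m)})$ has at least $h$ elements.*
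3. *Let $\widehat\beta^{(m+1)}$ be the least squares estimator on that window. Let $(\widehat\sigma^{(m+1)})^2$ be its mean squared residual on the window, divided by $\varsigma_{c_m}^2$.*
4. *Stop, or increase $m$ by one and return to 2.*

Under the assumptions below, almost surely any $p$ regressor vectors are linearly independent and no $p+1$ observations can be fitted exactly. Hence $\widehat\sigma^{(m)}>0$, and choosing a cut-off is the same as choosing a radius. The available steps are
$$b\longmapsto b+H(b,r)^{-1}S(b,r),\qquad N(b,r)\ge h.\tag{2.1}$$
Windows and steps with $N(b,r)\ge h$ are called *admissible*.

The *reachable set* $\mathcal R_n$ consists of all values $\widehat\beta^{(m)}$, over all $m\ge0$ and all choices of cut-offs. It is finite, and it shrinks as $h$ increases. The largest error the investigator can produce is
$$D_n=\max_{b\in\mathcal R_n}|b-\beta|.$$

## 3 A threshold for multiple regression

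### 3.1 Assumptions

**Assumption 3.1.** *The pairs $(x_i,\varepsilon_i)$ are i.i.d., $x_i$ is independent of $\varepsilon_i$, and*

*(i) $f$ is symmetric, positive and twice continuously differentiable, has finite variance, and satisfies $f''(0)<0$ and $f'(u)<0$ for $u>0$;*

*(ii) $x_i$ is bounded, and there is a $C$ such that $\mathrm P(|x_i'e|\le t)\le Ct$ for all $t>0$ and all unit vectors $e$;*

*(iii) $\widehat\beta^{(0)}-\beta=\mathrm{O_p}(n^{-1/2})$.*

Condition (i) covers the normal and logistic densities, and Student densities with more than two degrees of freedom. Condition (ii) holds in the location model. It also holds for an intercept together with regressors that have bounded support and a bounded joint density. Condition (iii) holds for full sample least squares, the starting point of Robustified Least Squares. For the start used in Impulse Indicator Saturation, see Johansen and Nielsen (2009).

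### 3.2 Reachability and consistency

**Theorem 3.1.** *Suppose Assumption 3.1 holds. Fix $0\le a<1/2$ and $K,\delta>0$, and suppose that $p\ge2$ or $a>1/5$. If $h\le n^{2(1+a)/3-\delta}$, then*
$$\sup_{|b-\beta|\le Kn^{-a}}\operatorname{dist}(b,\mathcal R_n)=\mathrm{o_p}(n^{-a}).$$
*Moreover, $\operatorname{dist}(t_n,\mathcal R_n)=\mathrm{o_p}(n^{-1/2})$ for every non-random sequence $t_n$ with $|t_n-\beta|\le Kn^{-a}$.*

The case $a=0$, $p\ge2$ says that every fixed parameter value can be reached to within a negligible fraction of a standard error, although each step retains $n^{2/3-\delta}$ observations. The next result shows that the exponent is sharp for every $a$.

**Theorem 3.2.** *Suppose Assumption 3.1 holds and $nh^{-3/2}\log n\to0$. Then $D_n=\mathrm{O_p}(nh^{-3/2}\log n)$. If $h/n$ is bounded away from zero, then $D_n=\mathrm{O_p}(n^{-1/2})$.*

The threshold comes from the following comparison. For small $r$, the score $S(b,r)$ has mean of order $nr^3|b-\beta|$ and standard deviation of order $(nr^3)^{1/2}$. At a fixed $b\ne\beta$, the direction of a step is therefore mostly noise when the window has fewer than $n^{2/3}$ elements. Varying the radius offers a choice among many directions. The difficulty is that the data are fixed. There are centres at which all the offered directions lie in one half-space, and the proof must find a route around them.

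## 4 Barriers in the location model

### 4.1 Background

Let $x_i=1$, so that a step moves to the mean of a window. Call $b$ an *upper barrier* if $S(b,r)\le0$ for every admissible window centred at $b$. Lower barriers are defined by the reverse inequality. Let $\beta_n^+$ and $\beta_n^-$ be the largest and smallest elements of $\mathcal R_n$.

We show in §C.3 that no step can jump over a barrier. Hence $\beta_n^+$ is the first upper barrier at or above $\widehat\beta^{(0)}$. For fixed $h$, a given point away from $\beta$ is a barrier with probability of order $1/n$, while an interval of unit length contains of order $n$ spacings. This balance produces a non-degenerate limit.

### 4.2 A limit law for the reachable set

**Theorem 4.1.** *There are constants $\kappa_2,\kappa_3,\dots$, not depending on $f$, with*
$$0<\inf_h h^{-1/2}\kappa_h\le\sup_h h^{-1/2}\kappa_h<\infty,$$
*for which the following holds. Consider the location model under Assumption 3.1, and let $2\le h=\mathrm{o}(n^{4/5})$. Then $\mathrm P(\beta_n^-<\beta<\beta_n^+)\to1$, and*
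$$\left(\left[\frac{f\{(\beta_n^--\beta)/\sigma\}}{f(0)}\right]^{\kappa_h},\ \left[\frac{f\{(\beta_n^+-\beta)/\sigma\}}{f(0)}\right]^{\kappa_h}\right)\xrightarrow{\ \mathrm D\ }(U^-,U^+),$$
*where $U^-,U^+$ are independent and uniform on $(0,1)$. The largest gap between consecutive elements of $\mathcal R_n$ is $\mathrm{o_p}(h^{-1/4})$.*

For fixed $h$ and $u>0$ this reads
$$\mathrm P(\beta_n^+>\beta+\sigma u)\to\{f(u)/f(0)\}^{\kappa_h}.$$
Thus the amount of log-density that the investigator can descend is exponentially distributed in the limit. It does not shrink with the sample size. If instead $h\to\infty$ with $h=\mathrm o(n^{4/5})$, then
$$\{\kappa_h|f''(0)|/f(0)\}^{1/2}(\beta_n^+-\beta)/\sigma$$
has the Rayleigh limit with survival function $\exp(-u^2/2)$. Since $\mathcal R_n$ is monotone in $h$, it also follows that $D_n=\mathrm{o_p}(1)$ in the location model if and only if $h\to\infty$.

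Table 1 combines Theorems 3.1, 3.2 and 4.1.

| | $0<\gamma<2/3$ | $2/3<\gamma<4/5$ | $4/5\le\gamma<1$ |
|---|---|---|---|
| location model | $n^{-\gamma/4}$ | $n^{-\gamma/4}$ | $n^{1-3\gamma/2}$ |
| $p\ge2$ | diverges | $n^{1-3\gamma/2}$ | $n^{1-3\gamma/2}$ |

Table 1: The size of $D_n$ under Assumption 3.1 for $h=\lceil n^\gamma\rceil$, up to factors $n^{\mathrm{o_p}(1)}$.

## 5 Auxiliary results on a tilted Poisson process

For an integer $h\ge2$ and $\theta\in\mathbb R$, let $\mathrm P_\theta$ be the law of a Poisson process on $\mathbb R$ with intensity $h\exp(-\theta z/\sqrt h)$. In this setting let $N(b,r)$ count the points of $[b-r,b+r]$, and put
$$Z(b,r)=h^{-1/2}\sum_{|z-b|\le r}(z-b),\qquad Z(r)=Z(0,r),$$
where the sum runs over the points of the process. Call $b$ an *$R$-barrier* if $Z(b,r)\le0$ for all $r\le R$ with $N(b,r)\ge h$. Let $\mathcal B(I,R)$ be the event that the interval $I$ contains an $R$-barrier. This event decreases with $R$.

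**Theorem 5.1.** *For every $\zeta>0$ there is a $C$ such that $\mathrm P_0\{\mathcal B([0,1],R)\}\le CR^{-3/2+\zeta}$ for all $R\ge1$ and $h\ge2$.*

**Theorem 5.2.** *There are constants $\kappa_h$, with $h^{-1/2}\kappa_h$ bounded away from zero and infinity, such that*
$$\mathrm P_\theta\{\mathcal B([0,\ell],R)\}=\{1+\mathrm o(1)\}\,h^{-1/2}\kappa_h\,\theta\ell$$
*as $\theta\downarrow0$ and $\ell\to\infty$, uniformly in $h\ge2$, $\ell\le\theta^{-3/4}$ and $\theta^{-0.68}\le R\le\theta^{-3/4}$.*

These are the constants of Theorem 4.1. Formula (B.8) represents them as limits of expected overshoots under $\mathrm P_0$. The exponent $0.68$ is just a convenient number slightly above $2/3$.

## 6 Conclusion

Under Assumption 3.1, the protection offered by a residual-based deletion rule depends on the smallest number of observations it may retain. A positive fraction of the sample preserves the rate $n^{-1/2}$ under every sequence of cut-offs. For consistency, any diverging number suffices in the location model, whereas multiple regression has the threshold exponent $2/3$. The large movements use windows that hold a vanishing fraction of the sample, so they are compatible with the existing tightness theory.

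Several questions remain open. We have no closed form for $\kappa_h$, and no limit law when $h\asymp n^{2/3}$ in regression or $h\asymp n^{4/5}$ in the location model. We have not studied the number of steps needed to reach a target. Time series regressors are not covered, and Theorem 4.1 does not cover a single non-constant regressor.

## A Some inequalities

In the appendices, $c$ and $C$ are positive constants that may change between occurrences. A class of functions is of *VC type* if its $L^2$ covering numbers grow polynomially, uniformly over probability measures. An event is *negligible* if its probability is $\mathrm O(n^{-k})$ for every $k$.

**Lemma A.1.** *Let $w_i$ be i.i.d. and let $\mathcal G$ be a uniformly bounded class of VC type. Outside a negligible event,*
$$\Big|\sum_{i=1}^n\{g(w_i)-\mathrm Eg\}\Big|\le(n\mathrm Eg^2)^{1/2}\log n+\log^2n\qquad\text{for all }g\in\mathcal G.$$
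*The probability bounds depend on $\mathcal G$ only through its bound and its covering constants.*

**Proof.** Consider the subclass with $\mathrm Eg^2\le v$, where $v\ge n^{-1}\log n$. Talagrand's (1996) inequality and the moment bound of Giné and Guillou (2001, §2) bound the supremum by $C_k(nv\log n)^{1/2}$, with probability at least $1-n^{-k}$. Take a union over the $\mathrm O(\log n)$ dyadic values of $v$. ∎

We apply this to the indicators $1_{(|y-x'b|\le r)}$, multiplied by $1$ or by entries of $xx'$ or $x(y-x'b)/r$. We also apply it to differences of such functions, and to their products with a fixed indicator. All these classes are of VC type. For bounded $b$, the functions $x(y-x'b)1_{(|y-x'b|\le r)}$ form a Donsker class with envelope $C(1+|y|)$; see van der Vaart and Wellner (1996, §§2.5, 2.6). Hence
$$\sup_{|b|\le C,\ r>0}|S(b,r)-\mathrm ES(b,r)|=\mathrm{O_p}(n^{1/2}).\tag{A.1}$$

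**Lemma A.2.** *Let $\Pi$ be the counting measure of a Poisson process or of an i.i.d. sample on $\mathbb R$. For an interval $I$, let $\Delta(I)$ be the supremum of $|\Pi(I')-\mathrm E\Pi(I')|$ over its subintervals $I'$. If $v\ge\max\{1,\mathrm E\Pi(I)\}$, then $\mathrm E\exp\{q\Delta(I)/\sqrt v\}\le C_q$ for every $q>0$.*

**Proof.** Given $\Pi(I)=k$, the points in $I$ are i.i.d. Thus $\Delta(I)\le|k-\mathrm E\Pi(I)|+2kK_k$, where $K_k$ is a Kolmogorov–Smirnov statistic. The inequality $\mathrm P(K_k>t)\le2e^{-2kt^2}$ (Massart, 1990) gives $\mathrm E\exp(tkK_k)\le C\exp(t^2k)$. Now use the Cauchy–Schwarz inequality and the bound $\mathrm Ee^{t\Pi(I)}\le\exp\{(e^t-1)\mathrm E\Pi(I)\}$, which holds for all real $t$ in both cases. ∎

If $g$ vanishes outside $I$ and has total variation $V$ on $\mathbb R$, integration by parts gives
$$\Big|\int g\,d(\Pi-\mathrm E\Pi)\Big|\le V\Delta(I).\tag{A.2}$$

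**Lemma A.3.** *Let $X$ be a possibly time-inhomogeneous compound Poisson process on $[0,s]$ with $X(0)=0$. Suppose its jumps are symmetric and bounded by $j$, and let $v=\operatorname{Var}X(s)$. Then $\mathrm P(\sup X\le t)\le C(t+j)/\sqrt v$ for $t\ge0$.*

**Proof.** At its first passage above $t$ the process is at most $t+j$, and its remaining increment is symmetric. Hence $2\mathrm P\{X(s)>t+j\}\le\mathrm P(\sup X>t)$, so $\mathrm P(\sup X\le t)\le\mathrm P\{|X(s)|\le t+j\}$. The Berry–Esseen inequality, whose error here is at most $Cj/\sqrt v$, gives the result. ∎

**Lemma A.4.** *Let $\mathrm Q$ and $\mathrm P$ be Poisson laws with finite mean measures $\mu$ and $(1+g)\mu$, where $|g|\le1$ and $\chi^2=\int g^2d\mu\le1$. For every event $E$ and every $q\ge2$,*
$$\mathrm P(E)\le C_q\mathrm Q(E)^{1-1/q},\qquad|\mathrm P(E)-\mathrm Q(E)|\le C\chi\,\mathrm Q(E)^{1/2}.$$

**Proof.** The $q$-th moment of the likelihood ratio under $\mathrm Q$ is $\exp\int\{(1+g)^q-1-qg\}d\mu\le\exp(C_q\chi^2)$. In particular its variance is $e^{\chi^2}-1$. Apply Hölder's inequality. ∎

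Finally, suppose an observation falls outside a set $\mathcal D$ with probability $\pi_0>0$. The sample restricted to $\mathcal D$ has a density with respect to the Poisson process with the same mean measure. At a configuration of $k$ points this density is
$$g_n(k)=\frac{\mathrm P\{\mathrm{Poisson}(n\pi_0)=n-k\}}{\mathrm P\{\mathrm{Poisson}(n)=n\}}\le C\pi_0^{-1/2}.\tag{A.3}$$

## B Proofs of Theorems 5.1 and 5.2 in §5

All bounds in this appendix are uniform in $h$. Let $\mathcal F_t$ be generated by the points in $[-t,t]$. Fix an integer $L\ge1$, put $t_0=2L+2$, and define the stopping time
$$T=T_L=\min\{t\in\mathbb N:\ t\ge t_0,\ \mathcal B([0,L],t-L)\text{ fails}\}.$$
For integers $t\ge t_0$ let
$$\omega_t=\frac1t\sup_{\substack{0\le b\le L\\ t-L-1\le r\le t}}|Z(b,r)-Z(t)|+\sqrt h\,1_{\{N(0,1)<h\}}+|Z(t_0)|.$$

**Lemma B.1.** *For every $q>0$, both $\mathrm E_0\exp(q\omega_t)$ and $\mathrm E_0\exp\{q|Z(t)|/t^{3/2}\}$ are bounded by a constant depending only on $q$ and $L$. Moreover,*
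$$T>t\ \Rightarrow\ \sup_{t-1\le r\le t}Z(r)\le2t\omega_t,\qquad\qquad T=t\ \Rightarrow\ |Z(t)|\le t\omega_t.\tag{B.1}$$

**Proof.** 1. *Moments.* Under $\mathrm P_0$ every $Z(b,r)$ has mean zero. By (A.2), $|Z(t)|\le4th^{-1/2}\Delta([-t,t])$. On the overlap of $[b-r,b+r]$ and $[-t,t]$, the summands of $Z(b,r)$ and $Z(t)$ differ by the constant $b/\sqrt h$. The symmetric difference of these two windows lies in the intervals $I^\pm$ of radius $2L+1$ around $\pm t$. So (A.2) gives
$$|Z(b,r)-Z(t)|\le C_Lh^{-1/2}\{\Delta([-t,t])+t\Delta(I^+)+t\Delta(I^-)\}.$$
Also $\mathrm P_0\{N(0,1)<h\}\le e^{-h/4}$, because $N(0,1)$ has mean $2h$. The moment bounds follow from Lemma A.2 and Hölder's inequality.

2. *The implications.* If $T\ge t>t_0$ or $T>t=t_0$, some $b\in[0,L]$ is an $r$-barrier for $r=t-L-1$. The window with this centre and radius contains $[-1,1]$. If it has at least $h$ points, then $Z(b,r)\le0$. Otherwise $N(0,1)<h$ and $Z(b,r)\le t\sqrt h$. In both cases $Z(t)\le t\omega_t$, which yields the first implication.

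If $T=t>t_0$, the same $b$ has $Z(b,r')>0$ for some $r'\in(t-L-1,t-L]$. Hence also $Z(t)\ge-t\omega_t$. The case $T=t_0$ is covered by the last term of $\omega_t$. ∎

**Lemma B.2.** *For $\zeta>0$, integers $t_0\le u\le s$ and $G\in\mathcal F_u$,*
$$\mathrm P_0(G,T>s)\le C_{\zeta,L}\,s^\zeta(u/s)^{3/2}\{\mathrm P_0(G,T>u)+u^{-3}\}.$$

**Proof.** Put $\phi(s)=s^{3/2}\mathrm P_0(G,T>s)+u^{-3/2}$. We first show that
$$\phi(s)\le Cs^\zeta\phi(v)\qquad\text{for integers }u\le v\le s\le v^{3/2}.\tag{B.2}$$
This is clear if $s<2v$, so let $s\ge2v$. By Lemma B.1, outside an event of probability $Cs^{-10}$ we have $|Z(v)|\le s^\zeta v^{3/2}$ and $\omega_t\le s^\zeta$ for all $t\le s$. By (B.1) and $s\le v^{3/2}$, the event $T>s$ then implies
$$\sup_{v\le r\le s}\{Z(r)-Z(v)\}\le3s^\zeta v^{3/2}.$$
These increments are independent of $\mathcal F_v$. They have symmetric jumps bounded by $s$, and total variance $2(s^3-v^3)/3\ge s^3/2$. Lemma A.3 therefore gives
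$$\mathrm P_0(G,T>s)\le Cs^\zeta(v/s)^{3/2}\mathrm P_0(G,T>v)+Cs^{-10},$$
which proves (B.2).

Now iterate (B.2), replacing $s$ by $\max(u,\lceil s^{2/3}\rceil)$ until $u$ is reached. Since $\lceil s^{2/3}\rceil\le s^{4/5}$ for $s\ge5$, there are $\mathrm O(\log\log s)$ stages. Hence $\phi(s)\le Cs^{6\zeta}\phi(u)$, and $\zeta$ is arbitrary. ∎

**Proof of Theorem 5.1.** Apply Lemma B.2 with $L=1$, $u=t_0$ and $G$ the whole sample space. ∎

**Proof of Theorem 5.2.** In steps 1–4 we allow the wider range $\theta^{-0.68}/2\le R\le2\theta^{-3/4}$.

We use the following rescaling. For $0\le b\le4\theta^{-3/4}$ put $\lambda_b=\exp(\theta b/\sqrt h)$, so that $1\le\lambda_b\le1+\mathrm O(\theta^{1/4})$. The map $z\mapsto(z-b)/\lambda_b$ takes $\mathrm P_\theta$ to $\mathrm P_{\theta\lambda_b}$, and it takes $R$-barriers to $R/\lambda_b$-barriers.

1. *A likelihood ratio identity.* On $\mathcal F_t$ we have $d\mathrm P_{\pm\theta}/d\mathrm P_0=\exp\{\mp\theta Z(t)-A(t)\}$, where
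$$A(t)=2h\int_0^t\{\cosh(\theta z/\sqrt h)-1\}dz\ge\theta^2t^3/3.$$
Hence $Y(t)=2e^{-A(t)}\sinh\{\theta Z(t)\}$ is a $\mathrm P_0$-martingale. For integers $t_0\le u\le t$ and $G\in\mathcal F_u$ with $G\subset\{T\ge u\}$, optional stopping gives
$$\mathrm P_\theta(G,T>t)=\mathrm P_{-\theta}(G,T>t)-\mathrm E_0\{Y(u);G\}+\mathrm E_0\{Y(T);G,T\le t\}.\tag{B.3}$$

Let $t=R+\mathrm O(1)$, so that $\theta t\le1$ for small $\theta$. By (B.1),
$$\mathrm P_{-\theta}(T>t)\le e^{-\theta^2t^3/3}\,\mathrm E_0e^{2\omega_t}\le C\exp(-c\theta^{-0.04}).$$
This is smaller than any power of $\theta$. On $\{T\le t\}$, the convexity of $\sinh$ on $[0,\infty)$ and (B.1) give $|Y(T)|\le\theta Te^{\omega_T}$. For integers $s\ge t_0$, Hölder's inequality and Lemma B.1 give
$$\mathrm E_0(Te^{\omega_T};G,s<T\le2s)\le C_{q,L}\,s^{1+1/q}\,\mathrm P_0(G,T>s)^{1-1/q}.\tag{B.4}$$

2. *One interval.* Take $u=t_0$ and $G$ the whole space, so that $\mathrm E_0Y(u)=0$. By Lemma B.2, $T$ is finite $\mathrm P_0$-almost surely. Combine that lemma with (B.4), for small $\zeta$ and large $q$, and sum over dyadic ranges. This gives $\mathrm E_0(Te^{\omega_T};T>s)\le C_Ls^{-1/4}$.

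For fixed $s$, we have $Y(T)/\theta-2Z(T)\to0$ in $L^1(\mathrm P_0)$ on $\{T\le s\}$, uniformly in $h$. This holds because $A(s)=\mathrm O(\theta^2)$ and $Z$ has bounded exponential moments. Therefore (B.3) yields
$$\mathrm P_\theta\{\mathcal B([0,L],R)\}=\theta\{a_h(L)+\mathrm o(1)\},\qquad a_h(L)=2\mathrm E_0Z(T_L)\le C_L.\tag{B.5}$$
Non-integer $R$ are handled by monotonicity.

3. *A lower bound.* There is a $c>0$ such that $G=\{N(0,1/4)<h,\ Z(1/4)\le-c\}$ has $\mathrm P_0(G)\ge c$ for all $h\ge2$. For large $h$ this follows from the law of large numbers and the central limit theorem. For the finitely many other $h$, consider a window containing a single point, located in $[-1/4,-1/8]$.

For small $\theta$, the likelihood ratio gives $\mathrm P_\theta(G)\ge c/2$. Under $\mathrm P_\theta$ the process $\exp\{2\theta Z(r)\}$ is a positive martingale. Given $G$, it reaches $1$ after time $1/4$ with probability at most $e^{-2c\theta}$. If it does not, then $0$ is an $R$-barrier for every $R$. Thus $\inf_ha_h(1)>0$.

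4. *Two intervals.* Let $L=1$. We claim that, for $0\le d\le3\theta^{-3/4}$,
$$\mathrm P_\theta\{\mathcal B([0,1],R)\cap\mathcal B([d,d+1],R)\}\le C\theta(1+d)^{-5/4}.\tag{B.6}$$
For $d\le10$ this follows from (B.5).

For $10<d\le\theta^{-2/3}$, use (B.3) with $u=\lceil2d\rceil$, $t=\lfloor R\rfloor$ and
$$G=\mathcal B([d,d+1],d/4)\cap\{T>u\}\in\mathcal F_u.$$
The event in (B.6) is contained in $G\cap\{T>t\}$. The events $\mathcal B([0,1],d/4)$ and $\mathcal B([d,d+1],d/4)$ depend on disjoint intervals. So Theorem 5.1 gives $\mathrm P_0(G)\le Cd^{-3+2\zeta}$.

Since $\theta u^{3/2}\le C$, we have $|Y(u)|\le C\theta u^{3/2}\exp\{C|Z(u)|/u^{3/2}\}$. For small $\zeta$ and large $q$ it follows that
$$\mathrm E_0\{|Y(u)|;G\}\le C\theta d^{3/2}\mathrm P_0(G)^{1-1/q}\le C\theta d^{-5/4}.$$
Lemma B.2 gives $\mathrm P_0(G,T>s)\le Cu^{-3/2}s^{-3/2+3\zeta}$ for $s\ge u$. Summing (B.4) over $s=2^ju$ then bounds the last term of (B.3) by $C\theta d^{-5/4}$.

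For $d>\theta^{-2/3}$, reduce $R$ to $\theta^{-2/3}/4$. The two events become independent. After rescaling, each is determined by an interval on which Lemma A.4 compares the tilted law with $\mathrm P_0$. By Theorem 5.1, each has probability at most $C\theta^{0.99}$. Since $d^{5/4}\le C\theta^{-15/16}$, their product satisfies (B.6).

5. *The double sum.* Fix $L$. Define $b_0=0$, $b_{j+1}=b_j+L\lambda_{b_j}$ and $E_j=\mathcal B([b_j,b_{j+1}],R)$. The interval $[0,\ell]$ contains, and is covered by, $\{1+\mathrm o(1)\}\ell/L$ of these intervals. By rescaling and (B.5), $\mathrm P_\theta(E_j)=\theta\{a_h(L)+\mathrm o(1)\}$ uniformly over them.

Cut each interval into $L$ equal pieces and number the pieces consecutively. Each piece is covered by two unit intervals. By rescaling and (B.6), two pieces whose numbers differ by $d$ both contain $R$-barriers with probability at most $C\theta d^{-5/4}$. Hence
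$$\sum_{k>j}\mathrm P_\theta(E_j\cap E_k)\le C\theta\sum_{d\ge1}\min(d,L)\,d^{-5/4}\le C\theta L^{3/4}.$$
The Bonferroni inequalities now give
$$\frac{a_h(L)}L-CL^{-1/4}-\mathrm o(1)\le\frac{\mathrm P_\theta\{\mathcal B([0,\ell],R)\}}{\theta\ell}\le\frac{a_h(L)}L+\mathrm o(1),\tag{B.7}$$
where $C$ depends on neither $L$ nor $h$. Since $L$ is arbitrary, the middle term converges, uniformly in $h$, to $h^{-1/2}\kappa_h$, where
$$\kappa_h=2h^{1/2}\lim_{L\to\infty}L^{-1}\mathrm E_0Z(T_L).\tag{B.8}$$

Taking $L=1$ in (B.7) shows that $h^{-1/2}\kappa_h\le C$. For the lower bound take $L=1$ again. The Cauchy–Schwarz inequality and step 3 give
$$\mathrm P_\theta\Big(\bigcup_jE_j\Big)\ge\frac{\{\sum_j\mathrm P_\theta(E_j)\}^2}{\sum_{j,k}\mathrm P_\theta(E_j\cap E_k)}\ge c\,\theta\ell.\qquad∎$$

## C Proofs in §3 and §4

By equivariance take $\beta=0$ and $\sigma=1$. Assumption 3.1(i) implies $cu\le-f'(u)\le Cu$ on bounded subsets of $[0,\infty)$. Integrating from $|t-u|$ to $t+u$ gives, for bounded $t,u\ge0$,
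$$c\,tu\le f(t-u)-f(t+u)\le C\,tu.\tag{C.1}$$

### C.1 Proof of Theorem 3.1

1. *Scales.* Put $\rho=Kn^{-a}$, $\Theta=[-3\rho,3\rho]^p$, $J=3p+16$ and $B=n^\zeta$. Define
$$r_J=n^{-(1-2a)/3}B^{-5},\qquad r_l=r_JB^{l-J}\quad(0\le l\le J),\qquad s=r_0B^{-4},\qquad\eta=B^{-3/2}.$$
Choose $\zeta>0$ so that $(J+9)\zeta<\min(\delta,1/6)$. Then $nr_0/h\to\infty$ and $n^{1/2}s\to\infty$. If $a>1/5$, require also that $(J+9)\zeta<(5a-1)/3$, so that $s/\rho\to\infty$.

Let $V(b,r)=(nr^3)^{-1/2}S(b,r)$ and $\Sigma(b)=\mathrm E\{x_ix_i'f(x_i'b)\}$. The eigenvalues of $\Sigma(b)$ are bounded away from zero and infinity on $\Theta$. For $b\in\Theta$ and $r\le r_J$, conditioning on $x_i$ and using (C.1) gives
$$|\mathrm EV(b,r)|\le C\rho(nr_J^3)^{1/2}\le CB^{-15/2}.\tag{C.2}$$
The same bound holds if the sum is restricted to $x_i$ in any fixed set.

By Lemma A.1, outside a negligible event we have $N(b,r)\ge h$ and
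$$|V(b,r)|\le C\log n,\qquad|V(b,r)-V(\tilde b,r)|\le CB^{-2}\log n,\qquad\Big|\frac{H(b,r)}{2nr}-\Sigma(b)\Big|\le CB^{-5},\tag{C.3}$$
for all $r\in[r_0,r_J]$ and all $b,\tilde b\in\Theta$ with $|b-\tilde b|\le3ps$. For the middle bound, note that the summands of $\{S(b,r)-S(\tilde b,r)\}/r$ have second moment $\mathrm O(s)$.

2. *Local steering.* Call $b^*\in\Theta$ *good* if, for every unit vector $e$, there is an $r\in[r_0,r_J]$ with $e'V(b^*,r)>\eta$. Otherwise call it *bad*. Put $\epsilon_n=(nB)^{-1/2}$.

Suppose the bounds of step 1 hold and $b^*$ is good. Let $t$ be a target and let $b\in\mathcal R_n$. Suppose that the ball with centre $t$ and radius $|t-b|$ lies in $\Theta$ and within distance $3ps$ of $b^*$. We claim that $\operatorname{dist}(t,\mathcal R_n)\le\epsilon_n$ for large $n$.

By (C.3), the step (2.1) from $b$ with radius $r\in[r_0,r_J]$ has displacement
$$d=\tfrac12(r/n)^{1/2}\{\Sigma(b)^{-1}V(b^*,r)+\mathrm o(\eta)\}.$$
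Apply the definition of a good point with $e$ proportional to $\Sigma(b)^{-1}(t-b)$. This gives a radius for which
$$d'(t-b)\ge c\eta(r/n)^{1/2}|t-b|,\qquad|d|^2\le C(r/n)\log^2n.$$
The step therefore strictly reduces the distance to $t$ whenever $|t-b|>C\eta^{-1}(r_J/n)^{1/2}\log^2n$. This threshold is $\mathrm o(\epsilon_n)$, because $r_J\le B^{-5}$. The new point satisfies the same hypotheses. Since $\mathcal R_n$ is finite, repeating the step proves the claim.

3. *Separated points are rarely all bad.* Fix $m\ge1$ and $c_*>0$. Let $b_1,\dots,b_m\in\Theta$ have mutual distances at least $c_*r_JB^4$. We claim that
$$\mathrm P(b_1,\dots,b_m\text{ are all bad})\le CB^{-(J+9)m},\tag{C.4}$$
where $C$ does not depend on the points.

Let $\mathcal X=\{x:|x'(b_j-b_k)|>2r_J\text{ for all }j\ne k\}$. Assumption 3.1(ii) gives $\mathrm P(x_i\notin\mathcal X)\le CB^{-4}$. Let $V_j(r)$ be $V(b_j,r)$ with the sum restricted to $x_i\in\mathcal X$. By Lemma A.1 and (C.2), outside a negligible event,
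$$|V(b_j,r)-V_j(r)|\le CB^{-2}\log n,\qquad|V_j(r)|\le C\log n\qquad(r_0\le r\le r_J).$$
Take a net of the unit sphere with mesh $\eta/\log^2n$ and $\mathrm O\{(\eta^{-1}\log^2n)^{p-1}\}$ elements. Outside that negligible event, if $b_j$ is bad then some $e$ in the net satisfies
$$-\log^2n\le e'V_j(r)\le2\eta\qquad\text{for all }r\in[r_0,r_J].\tag{C.5}$$
Let $F_j$ be the event that such an $e$ exists.

The event $F_j$ depends only on the observations in the slab $\{(x,y):x\in\mathcal X,\ |y-x'b_j|\le r_J\}$. These slabs are disjoint and have total probability $\mathrm o(1)$. By (A.3), replacing the sample by a Poisson process costs a constant factor.

In slab $j$, next replace the conditional density $f(x'b_j+u)$ by its even part in $u$. Call the resulting Poisson law $\mathrm Q$. By (C.1), Lemma A.4 applies with $\chi^2\le Cn\rho^2r_J^3\to0$. The $F_j$ are independent under $\mathrm Q$, so
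$$\mathrm P\Big(\bigcap_jF_j\Big)\le C_q\prod_j\mathrm Q(F_j)^{1-1/q}.$$

Under $\mathrm Q$, the process $X(r)=(nr^3)^{1/2}e'V_j(r)$ is compound Poisson with symmetric jumps. On $[r_{l-1},r_l]$ its jumps are at most $Cr_l$, and its increment has variance at least $cnr_l^3$. On the same range, (C.5) implies
$$X(r)-X(r_{l-1})\le2\eta(nr_l^3)^{1/2}\log^2n.$$
By Lemma A.3 this has probability at most $C\eta\log^2n$. The $J$ ranges are independent. Summing over the net gives
$$\mathrm Q(F_j)\le(\log n)^C\eta^{J-p+1}=(\log n)^CB^{-(J+9)-1/2}.$$
Taking $q$ large proves (C.4).

4. *The case $a>1/5$.* By (C.4) with $m=1$, the origin is good with probability tending to one. Also $\widehat\beta^{(0)}=\mathrm{o_p}(\rho)$ and $\rho=\mathrm o(s)$. So step 2 applies with $b^*=0$ and $b=\widehat\beta^{(0)}$, simultaneously for all $|t|\le\rho$. This proves both assertions. From now on let $a\le1/5$ and $p\ge2$.

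5. *Most lines are free of bad sites.* Call the points of $s\mathbb Z^p$ *sites*, and let $M=2\lceil B^{J+8}\rceil$. Consider the boxes
$$s\{(M/2)k+\{0,\dots,M-1\}^p\},\qquad k\in\mathbb Z^p,$$
that meet $[-2\rho,2\rho]^p$. Their side length is of order $r_JB^4=\mathrm O(\rho/B)$. They lie in $\Theta$, and their number is polynomial in $n$.

A box has $M^{p-1}$ lattice lines in each coordinate direction. Call a line *blocked* if it contains a bad site. Put $\alpha=1/(10p)$, and fix a box and a direction. Draw $m$ of the lines independently and uniformly. Since $p\ge2$, we can choose $c_*>0$ so small that, for large $n$, they are $c_*Ms$-separated with probability at least $1-\alpha^m/2$.

If a fraction greater than $\alpha$ of the lines is blocked, then the drawn lines are separated and all blocked with conditional probability at least $\alpha^m/2$. Apply (C.4), summed over the $M^m$ choices of one site on each line. It follows that a fraction greater than $\alpha$ is blocked with probability at most
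$$2\alpha^{-m}M^m\cdot CB^{-(J+9)m}=\mathrm O(B^{-m}).$$
Take $m$ large. With probability tending to one, at most a fraction $\alpha$ of the lines is then blocked, in every box and every direction.

6. *A large cluster.* Join two independent uniform sites of a box by changing one coordinate at a time. Each of the $p$ lines used is uniform among the lines in its direction. On the event of step 5, the path therefore consists of good sites with conditional probability at least $9/10$. So each box has a connected cluster of good sites containing at least $9/10$ of its sites. Adjacent boxes share half their sites, so their clusters intersect. All these clusters therefore belong to one connected set $\mathcal C$ of good sites.

Now fix any site, and join it in the same way to a uniform site of a box containing it. By (C.4) with $m=1$, the path meets a bad site with probability $\mathrm O(MB^{-J-9})=\mathrm o(1)$. By Markov's inequality, with probability tending to one the fixed site is connected to more than half of the box, and so it lies in $\mathcal C$. Apply this to the origin and to a site nearest to $t_n$.

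Finally, $|\widehat\beta^{(0)}|\le s$ with probability tending to one. Applying step 2 along paths in $\mathcal C$ shows that every site of $\mathcal C$ is within $\epsilon_n$ of $\mathcal R_n$. One more application gives the same for $t_n$. Every point of the ball of radius $\rho$ is within $\mathrm O(\rho/B)$ of $\mathcal C$, which completes the proof. ∎

### C.2 Proof of Theorem 3.2

Let $\rho\to0$ be any sequence with $\rho/(nh^{-3/2}\log n)\to\infty$. It suffices to show that, with probability tending to one, no admissible step leaves the ball $|b|\le\rho$.

1. *Means.* Put $\bar r=\min(r,1)$, $\psi_r=\int_{-r}^rf$ and $\alpha_r=\psi_r-2rf(r)$. Then $\psi_r\asymp\bar r$, $\alpha_r\asymp\bar r^3$ and $0<\alpha_r<\psi_r$. The function $\mu_r(t)=\int_{-r}^ruf(t+u)du$ vanishes at zero, and
$$\mu_r'(t)=\int_0^ru\int_{-u}^uf''(t+v)\,dv\,du=r\{f(t+r)+f(t-r)\}-\int_{-r}^rf(t+u)du.$$
Use the first form for $r\le1$. For $r>1$ use the second, together with $uf(u)\to0$ as $u\to\infty$. This shows that $\mu_r'(t)=-\alpha_r+\mathrm o(\bar r^3)$ as $t\to0$, uniformly in $r$. With $\Sigma=\mathrm Ex_ix_i'$, we obtain uniformly in $|b|\le\rho$ and $r>0$
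$$\mathrm ES(b,r)=-n\alpha_r\{\Sigma b+\mathrm o(\rho)\},\qquad\mathrm EH(b,r)=n\psi_r\{\Sigma+\mathrm o(1)\}.$$

2. *Deviations.* By Lemma A.1, with probability tending to one all admissible windows have $\bar r\ge ch/n$. Uniformly over such windows with $|b|\le\rho$, Lemma A.1 and (A.1) give
$$H-\mathrm EH=\mathrm{o_p}(n\psi_r),\qquad S-\mathrm ES=\mathrm{O_p}\{(n\bar r^3)^{1/2}\log n\}=\mathrm{o_p}(n\alpha_r\rho).$$
Consequently
$$b+H^{-1}S=(1-\alpha_r/\psi_r)\,b+(\alpha_r/\psi_r)\,\mathrm{o_p}(\rho).$$
With probability tending to one this is always a convex combination of two points of the ball.

If $h/n$ is bounded away from zero, so is $\bar r$. Then (A.1) alone controls $S-\mathrm ES$, and the argument works for any $\rho\to0$ with $n^{1/2}\rho\to\infty$. ∎

### C.3 Proof of Theorem 4.1

Put $\tau=h^{-1/4}$ and $\nu=h^{5/4}/n$. Then $\nu\to0$, $n\tau^5=1/\nu$ and $h/n=\tau\nu$. Define
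$$b_*=\tau\nu^{0.01},\qquad w=\tau\nu^{0.3},\qquad r_*=\tau\nu^{0.31}.$$
Since $b_*\ge n^{-1/5}$ for large $n$, we have $|\widehat\beta^{(0)}|\le b_*$ with probability tending to one. Fix $u_+,u_->0$. We shall prove that
$$\mathrm P(\beta_n^+>u_+\tau,\ \beta_n^-<-u_-\tau)=\Big\{\frac{f(u_+\tau)f(u_-\tau)}{f(0)^2}\Big\}^{\kappa_h}+\mathrm o(1).\tag{C.6}$$
We discuss upper barriers. Lower barriers are their mirror images.

1. *Barriers cannot be crossed.* Let $\tilde b\le b$, and suppose that a window $\widetilde W$ centred at $\tilde b$ has $k\ge h$ elements and mean greater than $b$. We claim that some admissible window centred at $b$ has at least as large a mean.

Write the largest observation in $\widetilde W$ as $b+\tilde r$. Then $\tilde r>0$ and $W(b,\tilde r)\subset\widetilde W$. Let $r\ge\tilde r$ be the least radius with $N(b,r)\ge k$. Both $\widetilde W$ and $W(b,r)$ are runs of consecutive order statistics.

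If $N(b,r)=k$, the top of the second run is at least the top of the first. Otherwise two observations enter at once, so $N(b,r)=k+1$, $r>\tilde r$, and the top of the second run is strictly larger. In both cases the lowest $k$ observations of $W(b,r)$ dominate those of $\widetilde W$ term by term. This proves the claim.

Thus no step leads from a point at or below an upper barrier to a point above it. Also $\beta_n^+$ is itself an upper barrier, by maximality. Hence $\beta_n^+$ is the least upper barrier that is at least $\widehat\beta^{(0)}$.

2. *Large radii are irrelevant.* For $b\in[b_*,u_+\tau]$, (C.1) and unimodality give
$$\mathrm ES(b,r)=-n\int_0^ru\{f(b-u)-f(b+u)\}du\le-cnb_*\min(r,1)^3.$$
For each $\rho=2^jr_*\le1$, cover the range of $b$ by $\mathrm O(\nu^{-0.31})$ intervals of length $\rho$. For $b$ in one of them and $r\in[\rho,2\rho]$, (A.2) gives $|S-\mathrm ES|\le8\rho\Delta(I)$, where $I$ is a fixed interval of length $5\rho$. By Lemma A.2, the probability that $S(b,r)>0$ for some such $(b,r)$ is at most
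$$C(nb_*^2\rho^3)^{-7}=C(8^{-j}\nu^{0.05})^7.$$
The sum over the intervals and over $j$ tends to zero. Radii $r\ge1$ are covered by (A.1), since $nb_*/n^{1/2}\to\infty$.

So, with probability tending to one, $S(b,r)\le0$ for all $b\in[b_*,u_+\tau]$ and $r\ge r_*$. On that event the upper barriers in this range are exactly the *local barriers*, defined by testing only radii $r\le r_*$.

In steps 3 and 4 we replace the sample by a Poisson process with intensity $nf$. Near a point $b$ we use the coordinate $z=(y-b)nf(b)/h$, in which the intensity is $hf(y)/f(b)$.

3. *There is no barrier near the mode.* Cover $[-b_*,b_*]$ by $\mathrm O(\nu^{-0.99})$ intervals $[b,b+h/\{nf(b)\}]$. In the coordinate $z$ each becomes $[0,1]$. An upper barrier in it implies the event $\mathcal B([0,1],\nu^{-0.67})$.

This event depends on the range $|y-b|\le C\tau\nu^{0.33}$, on which $|f(y)/f(b)-1|\le Cb_*|y-b|$. Hence Lemma A.4 applies with $\mathrm Q=\mathrm P_0$ and
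$$\chi^2\le Cnb_*^2(\tau\nu^{0.33})^3=C\nu^{0.01}.$$
Since $0.67\times3/2>1$, Theorem 5.1 shows that each event has probability $\mathrm O(\nu)$. Their union has probability $\mathrm O(\nu^{0.01})$.

4. *Independent blocks.* Let $\lambda(b)=-f'(b)/f(b)$. On bounded subsets of $[0,\infty)$ this function is Lipschitz and of exact order $b$. For $b\in[b_*,u_+\tau]$ put
$$\theta=\lambda(b)h^{3/2}/\{nf(b)\},\qquad\text{so that}\qquad c\nu^{1.01}\le\theta\le C\nu.$$
Consider $[b,b+l]$ with $r_*\le l\le w$. In the coordinate $z$, the existence of a local barrier in this interval is the event $\mathcal B([0,\ell],R)$, where $R\asymp\nu^{-0.69}$ and $c\nu^{-0.69}\le\ell\le C\nu^{-0.7}$. These values lie in the range of Theorem 5.2. So the $\mathrm P_\theta$-probability of the event is $\{1+\mathrm o(1)\}\kappa_h\lambda(b)l$, which lies between $c\nu^{0.32}$ and $C\nu^{0.3}$.

On $|y-b|\le2w$, the true intensity differs from that of $\mathrm P_\theta$ by a factor $1+\mathrm O(w^2)$. Thus $\chi^2\le Cnw^5=C\nu^{0.5}=\mathrm o(\nu^{0.32})$. By the second bound of Lemma A.4, and because $w=\mathrm o(b_*)$,
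$$\mathrm P([b,b+l]\text{ contains a local barrier})=\{1+\mathrm o(1)\}\,\kappa_h\int_b^{b+l}\lambda(t)dt,\tag{C.7}$$
uniformly in $b$ and $l$.

Divide $[b_*,u_+\tau]$ into $\mathrm O(\nu^{-0.3})$ blocks of length $w$, separated by gaps of length $3r_*$. Do the same on $[-u_-\tau,-b_*]$ for lower barriers. By (C.7), the gaps and the incomplete end blocks contain a local barrier with probability $\mathrm O(\nu^{0.01})$.

Let $E$ be the event that no complete block contains a local barrier. The $r_*$-neighbourhoods of the blocks are disjoint, so the blocks are independent. Since $\kappa_h\int_0^{b_*}\lambda=\mathrm O(\nu^{0.02})$, (C.7) gives
$$\mathrm P(E)=\exp\Big\{-\kappa_h\int_0^{u_+\tau}\lambda-\kappa_h\int_0^{u_-\tau}\lambda\Big\}+\mathrm o(1).$$
This is the right-hand side of (C.6).

5. *Return to the sample.* The events of steps 3 and 4 depend on a fixed compact interval $\mathcal D$. By (A.3), those of vanishing probability under the Poisson law also have vanishing probability for the sample. It remains to transfer $\mathrm P(E)$. Expectations in this step refer to the Poisson law.

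Let $\xi=n^{-1/2}\{\Pi(\mathcal D)-\mathrm E\Pi(\mathcal D)\}$. By the local limit theorem, the density in (A.3) equals $\varphi(\xi)+\mathrm o(1)$ uniformly, where $\varphi(t)=\pi_0^{-1/2}\exp\{-t^2/(2\pi_0)\}$. In particular $\mathrm E\varphi(\xi)\to1$.

Write $\xi$ as the sum of contributions $\xi_j$ from the block neighbourhoods and a contribution from the rest of $\mathcal D$. These remain independent given $E$, and the last is unaffected by the conditioning. Let $q_j\le C\nu^{0.3}$ be the probability of a local barrier in block $j$. We have $\|\xi_j\|_4\le Cw^{1/2}\le C\nu^{0.15}$. By Hölder's inequality, conditioning on $E$ changes the characteristic function of $\xi_j$ at $t$ by at most
$$C|t|\,\|\xi_j\|_4\,q_j^{3/4}\le C|t|\nu^{0.375}.$$
There are $\mathrm O(\nu^{-0.3})$ blocks, so $\mathrm E(e^{\mathrm it\xi}\mid E)-\mathrm Ee^{\mathrm it\xi}\to0$ for each $t$. Since $\varphi$ is the Fourier transform of an integrable function, $\mathrm E\{\varphi(\xi)\mid E\}\to1$. Hence the probabilities of $E$ under the two laws differ by $\mathrm o(1)$. Together with steps 1–4 this proves (C.6).

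6. *Conclusion.* Every subsequence has a further subsequence along which either $h$ is constant, or $h\to\infty$ and $h^{-1/2}\kappa_h$ converges. Along it, $u\mapsto\{f(u\tau)/f(0)\}^{\kappa_h}$ converges locally uniformly on $[0,\infty)$ to a continuous function that decreases strictly from $1$ to $0$. So (C.6) gives the joint uniform limit, and it gives $\mathrm P(\beta_n^-<0<\beta_n^+)\to1$.

For the gaps, work on the event of step 2, and let $b\in[b_*,u_+\tau]$ satisfy $\widehat\beta^{(0)}\le b<\beta_n^+$. Some admissible step leads from a reachable point at or below $b$ to a point $v>b$. By step 1, an admissible window centred at $b$ has mean at least $v$. By step 2 its radius is less than $r_*$, so $v\le b+r_*$. The same argument applies on the negative side. Since $b_*$ and $r_*$ are $\mathrm o(\tau)$ and $\beta_n^\pm=\mathrm{O_p}(\tau)$, the largest gap is $\mathrm{o_p}(\tau)$. ∎

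## References

[1] Arias-Castro, E. and Qiao, W. (2022). Clustering by hill-climbing: consistency results. arXiv:2202.09023.

[2] Broderick, T., Giordano, R. and Meager, R. (2020). An automatic finite-sample robustness metric: can dropping a little data change conclusions? arXiv:2011.14999.

[3] Fukunaga, K. and Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Transactions on Information Theory* 21, 32-40.

[4] Giné, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 37, 503-522.

[5] Grimmett, G. (1999). *Percolation*, 2nd edition. Berlin: Springer.

[6] Hendry, D.F., Johansen, S. and Santos, C. (2008). Automatic selection of indicators in a fully saturated regression. *Computational Statistics* 23, 317-335.

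[7] Jiao, X. (2015). *Asymptotic Analysis of Outliers Detection Algorithms Using A New Empirical Process Result*. M.Phil. thesis, University of Oxford.

[8] Jiao, X. (2026). A simple robust procedure in instrumental variables regression. arXiv:2607.26960.

[9] Jiao, X. and Nielsen, B. (2017). Asymptotic analysis of iterated 1-step Huber-skip M-estimators with varying cut-offs. In Antoch, J., Jurečková, J., Maciak, M. and Pešta, M. (eds.) *Analytical Methods in Statistics*. Cham: Springer.

[10] Johansen, S. and Nielsen, B. (2009). An analysis of the indicator saturation estimator as a robust regression estimator. In Castle, J.L. and Shephard, N. (eds.) *The Methodology and Practice of Econometrics*, pp. 1-36. Oxford: Oxford University Press.

[11] Johansen, S. and Nielsen, B. (2013). Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. *Econometrics* 1, 53-70.

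[12] Johansen, S. and Nielsen, B. (2016). Asymptotic theory of outlier detection algorithms for linear time series regression models. *Scandinavian Journal of Statistics* 43, 321-348.

[13] Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *The Annals of Probability* 18, 1269-1283.

[14] Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Transactions of the American Mathematical Society* 145, 51-73.

[15] Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals*. New York: Springer.

[16] Talagrand, M. (1996). New concentration inequalities in product spaces. *Inventiones Mathematicae* 126, 505-563.

[17] van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.
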